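# A SHARP INTEGRAL TEST FOR COMPLETING γ-PARAMONOTONE OPERATORS IN ℝⁿ TO θ-SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a θ-monotone operator is a summand of the subdifferential of a θ-convex function. Let $n\ge2$, $1<\gamma<2$, and let $\omega$ be a modulus such that $\omega(t)/t^{\gamma-1}$ is nonincreasing. Consider the functions $\theta(x,y)=-C\omega(\|x-y\|)$, $C>0$. We prove that every bounded γ-paramonotone operator on the unit ball of $\mathbb R^n$ becomes part of the subdifferential of a Lipschitz θ-convex function, after the addition of a θ-monotone map, if and only if $\int_0^1t^{\gamma-2}\omega(t)^{-1}dt<\infty$. For $n\ge3$ the same test decides whether the points at which a γ-paramonotone operator is multivalued always lie in the nondifferentiability set of such a θ-convex function. In particular, γ-paraconvex functions suffice for neither purpose.

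*2020 Mathematics Subject Classification:* 47H05, 26B25, 49J52.

*Key words and phrases:* θ-monotone operator, θ-convex function, paraconvexity, singular set.

## 1. INTRODUCTION

Subdifferentials of convex functions are the basic examples of monotone operators, and most extensions of monotonicity come with a matching extension of convexity. László [12] placed many of these pairs in one framework. Given a symmetric real function $\theta$ of two variables, an operator $T:\mathbb R^n\to2^{\mathbb R^n}$, with domain $D(T)$ and graph $G(T)$, is *θ-monotone* if
$$\langle u-v,x-y\rangle\ge\theta(x,y)\|x-y\|\quad\text{for all }(x,u),(y,v)\in G(T).$$
A real function $f$ on an open convex set is *θ-convex* if
$$\frac{f(z)-f(x)}{\|z-x\|}+\frac{f(z)-f(y)}{\|z-y\|}+\theta(x,z)+\theta(z,y)\le0$$
whenever $z$ lies strictly between $x$ and $y$. The results of [12] which link the two notions concern operators that are already gradients or subdifferentials. Our subject is the extent to which θ-convex functions control all θ-monotone operators.

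By a *modulus* we mean a continuous nondecreasing function $\omega$ on $[0,\infty)$, vanishing only at $0$, such that $\omega(t)/t$ is nonincreasing. We say *ω-monotone*, respectively *ω-convex*, when $\theta(x,y)=-C\omega(\|x-y\|)$ for some $C>0$. If $\omega(t)=t^{\gamma-1}$, these are the *γ-paramonotone* operators, respectively the *γ-paraconvex* functions (see [10]).

The ω-convex functions are the functions that are semiconvex with modulus a multiple of $\omega$. We recall the following from [6, Theorem 2.1.7, Propositions 3.3.1 and 3.3.4]. Such a function $f$ is locally Lipschitz. Its Fréchet subdifferential $\partial f$ has nonempty compact convex values and closed graph, and $f$ is differentiable exactly where $\partial f$ is a singleton. For a suitable $C$, one has $\xi\in\partial f(x)$ if and only if
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-C\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }y.\tag{1}$$
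Thus $\partial f$ is the θ-subdifferential of [12, Section 7], and it is ω-monotone. Conversely, if (1) has a solution $\xi$ at every $x$, with a fixed $C$, then $f$ is ω-convex. To see this, add two instances of (1), as in [12, Proposition 5.5].

Throughout, $B$ is the open unit ball of $\mathbb R^n$, and an operator is *bounded* if its range is bounded.

**Definition 1.1.** An operator $T$ with $D(T)\subseteq B$ has an *ω-completion* if there exist an ω-monotone map $S:B\to\mathbb R^n$ and a Lipschitz ω-convex function $f:B\to\mathbb R$ such that
$$Tx+Sx\subseteq\partial f(x)\quad\text{for all }x\in D(T).$$

Our main result is the following.

**Theorem 1.2.** *Let $n\ge2$, $1<\gamma<2$, and let $\omega$ be a modulus such that $\omega(t)/t^{\gamma-1}$ is nonincreasing on $(0,1]$. Consider the following assertions.*

(a) $\displaystyle\int_0^1\frac{t^{\gamma-1}}{\omega(t)}\,\frac{dt}t<\infty$.

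(b) *Every bounded γ-paramonotone operator with domain in $B$ has an ω-completion.*

(c) *For every γ-paramonotone operator $T$ with domain in $B$ there is an ω-convex function on $B$ which is nondifferentiable at every $x$ where $Tx$ has more than one element.*

*Then* (a) *and* (b) *are equivalent and imply* (c). *If $n\ge3$, all three are equivalent.*

If $\omega(t)$ behaves like $t^{\gamma-1}\log^p(1/t)$ near $0$, where $p\ge0$, then (a) means $p>1$. So these operators are strictly more singular than subdifferentials of γ-paraconvex functions, and the gap is logarithmic.

The closest earlier work follows two lines. The first concerns singular sets. Zajíček covered the points where a monotone operator is multivalued by countably many Lipschitz hypersurfaces [15], and the nondifferentiability points of a convex function by graphs of differences of convex functions [16]. Veselý [14] sharpened the first result in the direction of the second. The fine structure of monotone operators in $\mathbb R^n$ is studied in [1], and singular sets of semiconvex functions with a general modulus in [8]. The second line is Asplund's decomposition [3], which subtracts a subdifferential from a monotone operator. Shugart [13] recently found two of the resulting acyclic remainders whose sum is a nonconstant convex gradient. We know of no earlier result on the modulus required in (b) or (c).

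Section 2 contains an auxiliary result on monotone operators, with a separate bound for each coordinate. In Section 3 we lift an ω-monotone operator to a monotone one in a higher dimension and prove (a)⇒(b)⇒(c). In Section 4 we build a planar operator under the assumption that the integral diverges. In Section 5 we deduce the remaining implications. Section 6 comments on the hypotheses.

## 2. ON MONOTONE OPERATORS WITH VALUES IN A BOX

In this section we prove the auxiliary result. Its proof uses the contact points of a Neumann problem, an idea taken from Cabré's proof of the isoperimetric inequality [5]. The passage from a supersolution to its conjugate is in the spirit of [2].

We need four classical facts.

* If $M\subseteq\mathbb R^m\times K$ is monotone, with $K$ nonempty, compact and convex, then for each $z$ there is $a\in K$ such that $M\cup\{(z,a)\}$ is monotone [7].
* A monotone operator on $\mathbb R^m$ is multivalued only on a null set [15].
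* A continuous monotone map $\mathcal A$ from a Hilbert space to its dual admits, in each nonempty bounded closed convex set $\mathcal K$, a point $u$ with $\langle\mathcal Au,v-u\rangle\ge0$ for all $v\in\mathcal K$ [11, Chapter III].
* A convex function has a second order expansion almost everywhere. The Hessian in this expansion is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure [9, Chapter 6].

**Proposition 2.1.** *Let $A:\mathbb R^m\to2^{\mathbb R^m}$ be monotone, with range in $K=\prod_i[-R_i,R_i]$, where $R_i>0$. Let $c_i>0$ satisfy $\sum_i1/c_i\le1/2$. Then there are a convex function $F:\mathbb R^m\to\mathbb R$ and a monotone map $W:\mathbb R^m\to\mathbb R^m$ such that $Az+Wz\subseteq\partial F(z)$ for all $z$, and the ranges of $\partial F$ and $W$ lie in $\prod_i[-3c_iR_i,3c_iR_i]$.*

*Proof.* We may assume that $G(A)$ is maximal among the monotone subsets of $\mathbb R^m\times K$. Then it is closed and $D(A)=\mathbb R^m$. A selection $a$ of $A$ is continuous wherever $A$ is single-valued, hence almost everywhere. For $\eta>0$ let $a_\eta$ be its standard mollification. This map is smooth, Lipschitz and monotone, with values in $K$. Put
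$$A_\eta(z)=a_\eta(z)+\eta z,\qquad Q=\prod_i(-2c_iR_i,2c_iR_i),\qquad b(p)=(p_i/c_i)_i .$$

*Step 1.* On $H^1(Q)$ consider the continuous monotone operator
$$\langle\mathcal Au,\varphi\rangle=\int_Q\langle A_\eta(\nabla u)-b,\nabla\varphi\rangle+\frac14\int_Q\varphi .$$
For $u\ge0$ we have $\langle\mathcal Au,u\rangle\ge\eta\|\nabla u\|_2^2-C\|\nabla u\|_2+\frac14\|u\|_1$. By Poincaré's inequality this is positive when $\|u\|_{H^1}$ is large. Solve the variational inequality on the nonnegative part of a large ball. Testing with $v=0$ shows that the solution lies in the open ball. Hence we obtain $u\ge0$ with
$$\langle\mathcal Au,\varphi\rangle\ge0\quad\text{for all }0\le\varphi\in H^1(Q).\tag{2}$$
The function
$$F_\eta(z)=\operatorname*{ess\,sup}_{p\in Q}\big(\langle p,z\rangle-u(p)\big)$$
is finite and convex, and its subgradients lie in $\overline Q$.

*Step 2.* Suppose that $F_\eta$ has a second order expansion at $z_0$ and that $\eta\|z_0\|<\min_iR_i$. For $\epsilon>0$ put
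$$p_0=\nabla F_\eta(z_0),\qquad H_1=\nabla^2F_\eta(z_0)+\epsilon I,\qquad H=H_1+\epsilon I.$$
We claim that
$$\operatorname{tr}\big(DA_\eta(z_0)H^{-1}\big)\le1.\tag{3}$$

Let $l(p)=\langle p,z_0\rangle-F_\eta(z_0)$. Then $\operatorname{ess\,inf}(u-l)=0$. For almost every $p\in Q$ and all $v$ in a fixed neighborhood of $0$,
$$u(p)-l(p)\ge\langle p-p_0,v\rangle-\tfrac12\langle H_1v,v\rangle .$$
Taking for $v$ a small multiple of $p-p_0$ gives $u-l\ge c\|p-p_0\|^2$ on $Q$, with $c>0$. Taking $v=H_1^{-1}(p-p_0)$ gives $u-\psi\ge c'\|p-p_0\|^2$ on $U=Q\cap B(p_0,r)$, for small $r$ and some $c'>0$, where
$$\psi(p)=l(p)+\tfrac12\langle H^{-1}(p-p_0),p-p_0\rangle .$$

If (3) fails, decrease $r$ so that $\operatorname{div}(A_\eta(\nabla\psi))\ge1$ and $|(A_\eta(\nabla\psi))_i|\le2R_i$ on $U$. For small $\tau>0$, the function $\varphi=(\psi+\tau-u)^+\mathbf 1_U$ vanishes near $\partial B(p_0,r)$, so it belongs to $H^1(Q)$. It is positive on $\{u-l<\tau\}$, a set of positive measure.

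On $\{\varphi>0\}$ we have $\nabla\varphi=\nabla\psi-\nabla u$. Monotonicity and integration by parts therefore give
$$\langle\mathcal Au,\varphi\rangle\le\int_Q\langle A_\eta(\nabla\psi)-b,\nabla\varphi\rangle+\frac14\int_Q\varphi\le\Big(-1+\frac12+\frac14\Big)\int_Q\varphi<0 .$$
Here $\operatorname{div}b\le1/2$, and the boundary term is nonpositive because the outward component of $b$ on the $i$-th pair of faces is $2R_i$. This contradicts (2), and (3) follows.

The symmetric part $\operatorname{sym}DA_\eta(z_0)$ is positive semidefinite, so (3) implies $\operatorname{sym}DA_\eta(z_0)\le H$. Letting $\epsilon\downarrow0$, we obtain $D^2F_\eta\ge\operatorname{sym}Da_\eta$ as distributions on $\{\eta\|z\|<\min_iR_i\}$.

*Step 3.* Along a sequence $\eta\downarrow0$, the functions $F_\eta-F_\eta(0)$ converge locally uniformly to a convex function $F$ with subgradients in $\overline Q$. Moreover $D^2F\ge\operatorname{sym}Da$ on $\mathbb R^m$. The mollifications of $\nabla F-a$ are thus monotone. Consequently $\nabla F-a$ is monotone on the set $Z$, of full measure, where $\partial F$ and $A$ are both single-valued.

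Let $Wz$ be any limit of $(\nabla F-a)(z_k)$ with $Z\ni z_k\to z$. Then $W$ is monotone and obeys the stated bounds. The monotone operator $A+W$ equals $\nabla F$ on $Z$. Hence, for $v\in Az+Wz$, the function $F-\langle v,\cdot\rangle$ is nondecreasing along almost every ray from $z$. By continuity it is minimal at $z$, that is, $v\in\partial F(z)$. ∎

## 3. COMPLETION OF ω-MONOTONE OPERATORS

In this section we prove the positive part of Theorem 1.2, starting with operators of a general modulus. We add one block of coordinates for each dyadic scale, as in Assouad's embedding of snowflaked metrics [4]. The condition $\sum1/c_i\le1/2$ then turns into the integral test. Put $r_k=2^{1-k}$, $k\ge0$.

**Theorem 3.1.** *Let $\omega_0,\omega$ be moduli. Suppose that there are numbers $\lambda_k>0$ and $C>0$ with*
$$\sigma:=\sum_k\frac{\omega_0(r_k)}{\lambda_k}<\infty,\qquad\sum_k\lambda_k\min\{1,r/r_k\}\le C\omega(r)\quad(0<r\le2).\tag{4}$$
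*Then every bounded $\omega_0$-monotone operator $T$ with domain in $B$ has an ω-completion.*

*Proof.* Let $C_0$ be the constant in the $\omega_0$-monotonicity of $T$. Put $\mu_k=(r_k\omega_0(r_k))^{1/2}$ and
$$\Phi_k(x)=\mu_k\big(\cos(x_i/r_k),\sin(x_i/r_k)\big)_{i=1}^n\in\mathbb R^{2n}.$$
Write $r=\|x-y\|$. If $r_{k+1}<r\le r_k$, then
$$16\|\Phi_k(x)-\Phi_k(y)\|^2\ge\mu_k^2\ge r\omega_0(r).$$

Let $M\subseteq G(T)$ be finite, and put $\hat x=(x,\Phi_0(x),\dots,\Phi_q(x))$. If $q$ is large enough, the pairs
$$\big(\hat x,\ (u,16C_0\Phi_0(x),\dots,16C_0\Phi_q(x))\big),\qquad(x,u)\in M,$$
form a monotone set. We apply Proposition 2.1 to it. For the first $n$ coordinates, let $R_i$ be a bound for $T$ and $c_i=4n$. For the coordinates of block $k$, let
$$R_i=16C_0\mu_k,\qquad c_i=8n\sigma\lambda_k/\omega_0(r_k).$$
Then $\sum1/c_i\le1/2$, and we obtain $F$ and $W$. The constants below do not depend on $M$ or $q$.

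If $p$ lies in the range of $\partial F$ or of $W$, its $k$-th block has norm at most $C\lambda_kr_k/\mu_k$. Further, $\|D\Phi_k\|=\mu_k/r_k$ and
$$\|\Phi_k(y)-\Phi_k(x)-D\Phi_k(x)(y-x)\|\le2\mu_k\frac r{r_k}\min\{1,r/r_k\}.$$
Let $J_x$ be the derivative of $x\mapsto\hat x$. By (4), for these $p$ and all $x,y\in B$,
$$\|J_x^{\top}p\|\le C,\qquad\big|\langle p,\hat y-\hat x\rangle-\langle J_x^{\top}p,y-x\rangle\big|\le Cr\omega(r).\tag{5}$$

Define $f(x)=F(\hat x)-F(\hat0)$ and $Sx=J_x^{\top}W\hat x$. By (5), used at $x$ and at $y$, the map $S$ is bounded and ω-monotone. Also by (5), every element of $J_x^{\top}\partial F(\hat x)$ has norm at most $C$ and satisfies (1). Since $\|\Phi_k\|$ is constant, $D\Phi_k(x)^{\top}\Phi_k(x)=0$. Hence $u+Sx$ is such an element whenever $(x,u)\in M$.

For each finite $M$ we thus have uniformly bounded functions $f,S,\xi$ on $B$ with the following properties, all with one constant: $S$ is ω-monotone, $\xi(x)$ satisfies (1) for every $x$, and $u+Sx$ satisfies (1) for every $(x,u)\in M$. These conditions are closed under pointwise convergence. By Tychonoff's theorem, one triple satisfies them with $M=G(T)$. Its function $f$ is Lipschitz and ω-convex by (1). ∎

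**Corollary 3.2.** *For $1<\gamma<2$ and every modulus $\omega$, we have* (a)⇒(b)⇒(c).

*Proof.* Put $\alpha=\gamma-1$ and $a_k=r_k^\alpha/\omega(r_k)$. Assertion (a) says that $\sum a_k<\infty$. Fix $0<\epsilon<\min\{\alpha,1-\alpha\}$ and set
$$\tilde a_k=\sum_ja_j2^{-\epsilon|j-k|},\qquad\lambda_k=r_k^\alpha/\tilde a_k\le\omega(r_k).$$
Then $\sum\tilde a_k<\infty$ and $2^{-\epsilon}\le\tilde a_{k+1}/\tilde a_k\le2^\epsilon$. So $\lambda_k$ decreases geometrically and $\lambda_k/r_k$ increases geometrically. For $r_{j+1}<r\le r_j$, the second sum in (4) is therefore at most $C\lambda_j\le2C\omega(r)$. Theorem 3.1 with $\omega_0(t)=t^\alpha$ gives (b).

Now assume (b), and let $f_m$ come from a completion of the operator $T_mx=\{u\in Tx:\|u\|\le m\}$. Put $f=\sum\epsilon_mf_m$. Here the $\epsilon_m>0$ are so small that the suprema of the terms, their Lipschitz constants and their constants in (1) are summable. Summing (1) shows that $f$ is ω-convex and that $\partial f(x)$ contains a translate of $\epsilon_mT_mx$ for every $m$. This gives (c). ∎

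## 4. A PLANAR CONSTRUCTION

Throughout this section $1<\gamma<2$, the quotient $\omega(t)/t^{\gamma-1}$ is nonincreasing on $(0,1]$, and the integral in (a) diverges. We normalize $\omega(1)=1$. Points of the plane are written $p=(x,y)$, and
$$\mathcal R\varphi(p,v)=\varphi(p+v)-\varphi(p)-\langle\nabla\varphi(p),v\rangle,\qquad v=(v_1,v_2).$$
The letter $C$ denotes constants which depend only on $\gamma$. Our goal is the next theorem.

**Theorem 4.1.** *There are a continuous function $h$ and a $C^1$ function $w$ on $\mathbb R^2$, with $|w|+\|\nabla w\|\le1/8$, such that*
$$|\mathcal Rw(p,v)|\le\big(h(p+v)-h(p)\big)v_1+C\|v\|^\gamma\quad\text{for all }p,v,\tag{6}$$
*and $w$ is not a difference of two ω-convex functions on any open disc.*

By (6), the map $(h,0)$ is γ-paramonotone. We build $h$ by alternating two operations. The first concentrates $\partial_xh$ on thin vertical strips. The second adds waves which oscillate in $y$, and each wave raises $\partial_xh$ a little on its crests. A barrier will then show that an ω-convex function cannot keep up with these gains.

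### The parameters

Put
$$\alpha=\gamma-1,\qquad\beta=\min\{\alpha,1-\alpha\},\qquad\kappa=\beta/10,\qquad b(t)=t^\alpha/\omega(t).$$
The function $b$ is nondecreasing on $(0,1]$ and $b(1)=1$. Divergence of the integral gives $\sum b(z)\log(1/z)=\infty$, where $z$ runs over the numbers $2^{-2^i}$. Discard those $z$ for which $b(z)<\log^{-2}(1/z)$. The remaining series still diverges.

Fix an integer $N\ge2$ and a number $\eta>0$, and put $\Gamma=4N^{10}$. Let $z_1>z_2>\cdots$ be a tail of the remaining sequence, and $b_j=b(z_j)$. Then
$$z_{j+1}\le z_j^2,\qquad1/b_j\le\log^2(1/z_j),\qquad t^\alpha\le\omega(t)\le t^\alpha/b_j\quad(z_j\le t\le1).\tag{7}$$

**We take $z_1$ sufficiently small in terms of $N,\eta,\gamma$.** Each use of this assumption says that a positive power of $z_j$, multiplied by a constant depending on these parameters and by a power of $\log(1/z_j)$, is small, possibly after summation over $j$. By (7), one choice of $z_1$ serves for all $j$.

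Put $s_0=1$, $\ell_1=1/N$ and, for $j\ge1$,
$$s_j=z_j^{\alpha-1},\quad\ell_{j+1}=z_j^{1-\kappa^4},\quad\tau_j=z_j^{1-\kappa^3},\quad m_j=z_j^{1-\kappa},\quad L_j=\ell_js_{j-1}/s_j .$$
Since $\ell_js_{j-1}\ge z_j^{\alpha/2}$, we have
$$z_j^{1-5\kappa}\le L_j\le\ell_j/2,\qquad\ell_j\ge z_j^{1/2},\qquad\ell_{j+1}\le\ell_j/2 .\tag{8}$$

Let $\mathcal W_j$ be the set of numbers $\rho=100^{-k/\beta}$, $k\in\mathbb N$, which lie in $[z_j^{1-\kappa^2},z_j^{1-2\kappa^2}]$. These sets are disjoint, and the cardinality $n_j$ of $\mathcal W_j$ is comparable to $\log(1/z_j)$. Put
$$\delta_j=\Gamma^{-2}\min\{b_j,1/n_j\},\qquad\sigma_j=n_j\delta_j .$$
Then $\sigma_j\le1/2$ and $\sum\sigma_j=\infty$. Let $J$ be the first index with $\prod_{j\le J}(1+\sigma_j/2)\ge N^5$. From now on $1\le j\le J$. Since $1+\sigma\le(1+\sigma/2)^2$,
$$\sum_j\sigma_j\le\prod_j(1+\sigma_j)\le\Gamma .\tag{9}$$

For $\rho\in\mathcal W_j$ define an amplitude and a phase by
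$$a_\rho=\Big(\frac{\rho^\gamma}{\Gamma s_j}\Big)^{1/2}=\Gamma^{-1/2}z_j\Big(\frac\rho{z_j}\Big)^{\gamma/2},\qquad\phi_\rho(x,y)=\frac{\delta_jx}{a_\rho}+\frac y\rho .$$
Then $\tau_j\le a_\rho\le z_j^{5\kappa^3}\rho$, and hence $\|\nabla\phi_\rho\|\le2/\tau_j$. The function
$$g_j=\frac1{2\pi}\sum_{\rho\in\mathcal W_j}a_\rho\sin(2\pi\phi_\rho)$$
satisfies
$$|g_j|\le z_j^{1-2\kappa^2},\qquad\partial_xg_j=\delta_j\sum_{\rho\in\mathcal W_j}\cos(2\pi\phi_\rho),\qquad|\partial_yg_j|\le n_jz_j^{5\kappa^3}.\tag{10}$$
Summing $a_\rho\min\{1,|y-y'|/\rho\}$ as two geometric series also gives
$$|g_j(x,y)-g_j(x,y')|\le C(\Gamma s_j)^{-1/2}|y-y'|^{\gamma/2}.\tag{11}$$

Let $\Sigma_j:\mathbb R\to\mathbb R$ be the continuous staircase defined by
$$\Sigma_j(x)=\ell_j\min\{x/L_j,1\}\quad(0\le x\le\ell_j),\qquad\Sigma_j(x+\ell_j)=\Sigma_j(x)+\ell_j .$$
Its slopes are $s_j/s_{j-1}$ and $0$. Starting with $h_0(x,y)=x$, define
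$$u_j(x,y)=h_{j-1}(\Sigma_j(x),y),\qquad h_j(x,y)=u_j(x+g_j(x,y),y).$$
By (9) and (10), $u_j$ and $h_j$ are nondecreasing and $\Gamma s_j$-Lipschitz in $x$.

Finally, put $I_j=[m_j,L_j-m_j]+\ell_j\mathbb Z$ and
$$E=\{p=(x,y):\ x\in I_j\text{ and }\operatorname{dist}(\phi_\rho(p),\mathbb Z)\le\tfrac18\text{ for all }j\text{ and all }\rho\in\mathcal W_j\}.$$
We abbreviate $s=s_J$, $\ell=\ell_{J+1}$ and $d=z_J^{1-\kappa^6}$. By (7) and the smallness of $z_1$,
$$s\ge1/\eta,\qquad d\le\eta,\qquad\pi d\le\ell,\qquad\omega(d)\le sd .\tag{12}$$

### The operator

**Lemma 4.2.** *We have $|h_J(x,y)-x|\le2$ and*
$$\big(h_J(p+v)-h_J(p)\big)v_1\ge-C\|v\|^\gamma\quad\text{for all }p,v.\tag{13}$$
*Moreover, $h_J$ is $\tau_J^{\alpha-1}$-Lipschitz in $y$, and $\partial_xh_J\ge N^5s$ within distance $3\ell$ of $E$.*

*Proof.* Given $(x,y)$, put $x_J=x$ and $x_{j-1}=\Sigma_j(x_j+g_j(x_j,y))$. Then $h_J(x,y)=h_j(x_j,y)=x_0$ and $|x_{j-1}-x_j|\le2\ell_j$. Hence $|x_j-x|\le4\ell_{j+1}$ for $0\le j\le J$. This gives the first assertion, and also
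$$|h_J-h_j|\le4\Gamma s_j\ell_{j+1}=4\Gamma z_j^{\alpha-\kappa^4}\le\tau_j^\alpha .$$

Let $Y_j$ be the Lipschitz constant of $h_j$ in $y$. Then $Y_0=0$ and, by (10),
$$Y_j\le Y_{j-1}+\Gamma s_jn_jz_j^{5\kappa^3}.$$
Since $\tau_j^{\alpha-1}\ge s_jz_j^{\kappa^3}$ and $\tau_j^{\alpha-1}$ at least doubles at each step, induction gives $Y_j\le\tau_j^{\alpha-1}$.

To prove (13), assume by symmetry that $v_1\ge0$, and put $r=\|v\|$. Let $j$ be the first index with $\tau_j\le r$, or $j=J$ if there is none. Then $|h_J-h_j|\le r^\alpha$ and $Y_{j-1}r\le r^\alpha$. The left side of (13) therefore differs by at most $3r^\gamma$ from
$$\big(u_j(\xi',y)-u_j(\xi,y)\big)v_1,\qquad\text{where }\xi=x+g_j(p),\quad\xi'=x+v_1+g_j(p+v).$$
By (10) and (11), $\xi'-\xi\ge v_1/2-e$ with $e=C(\Gamma s_j)^{-1/2}r^{\gamma/2}$. If $\xi'\ge\xi$, the product is nonnegative. Otherwise $v_1\le2e$ and $\xi-\xi'\le e$, so the product is at least $-2\Gamma s_je^2\ge-Cr^\gamma$.

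Suppose finally that $(x,y)$ is within $3\ell$ of $p^*\in E$. Then $(x_j,y)$ is within $7\ell_{j+1}$ of $p^*$. Since $7\ell_{j+1}+z_j^{1-2\kappa^2}<m_j$, the staircase $\Sigma_j$ has slope $s_j/s_{j-1}$ near $x_j+g_j(x_j,y)$. Since $14\ell_{j+1}/\tau_j\le1/24$, every phase $\phi_\rho(x_j,y)$, $\rho\in\mathcal W_j$, is within $1/6$ of an integer. So each cosine in (10) is at least $1/2$, and the chain rule gives
$$\partial_xh_J(x,y)\ge\prod_j\frac{s_j}{s_{j-1}}\Big(1+\frac{\sigma_j}2\Big)\ge N^5s.\qquad∎$$

The next lemma records this large slope in the oscillation of a function.

**Lemma 4.3.** *There is a smooth function $\tilde w$, with bounded Hessian and $|\tilde w|+\|\nabla\tilde w\|\le\eta$, such that the pair $(h_J,\tilde w)$ satisfies* (6) *and*
$$\max_{\pm}|\mathcal R\tilde w(p,(\pm\pi d,0))|\ge2N^5sd^2\quad\text{for all }p\in E.\tag{14}$$

*Proof.* Mollifying an indicator function, choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ within $\ell$ of $E$, supported within $2\ell$ of $E$, and with $\|D^i\chi\|\le C\ell^{-i}$ for $i=1,2$. Put
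$$\tilde w(x,y)=N^5sd^2\chi(x,y)\sin(x/d).$$
At $p\in E$ the two remainders in (14) equal $N^5sd^2\big(-2\sin(x/d)\mp\pi\cos(x/d)\big)$. This proves (14).

Let $r_*=z_J^{1-\kappa^5}$, so that $r_*\le\ell\le\tau_J$. We have
$$|\tilde w|+\|\nabla\tilde w\|\le CN^5z_J^{\alpha-\kappa^6}\le r_*^\alpha\le\eta .$$
Put $r=\|v\|$. If $r\ge r_*$, or if the segment $[p,p+v]$ misses the support of $\chi$, then $|\mathcal R\tilde w(p,v)|\le2r^\gamma$, and (6) follows from (13).

In the remaining case, the terms of $\nabla^2\tilde w$ which contain a derivative of $\chi$ have total norm at most $CN^5sd/\ell\le r_*^{\alpha-1}$. Therefore
$$|\mathcal R\tilde w(p,v)|\le N^5sv_1^2+r^\gamma .$$
The coordinate rectangle with diagonal $[p,p+v]$ lies within $3\ell$ of $E$. So Lemma 4.2 gives
$$\big(h_J(p+v)-h_J(p)\big)v_1\ge N^5sv_1^2-\tau_J^{\alpha-1}r^2\ge N^5sv_1^2-r^\gamma .$$
Again (6) follows. ∎

### The barrier

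We now construct a function which is too concave, outside $E$, to touch a given ω-convex function from above. Its second derivative in $x$ is at most of order $N^2s$, far below the slope $N^5s$ found in Lemma 4.2.

**Lemma 4.4.** *For every $p_0\in\mathbb R^2$ there is a $C^{1,1}$ function $\Psi$ such that:*

(i) $\big|\Psi(p)-N\|p-p_0\|^2\big|\le C$ *for all $p$;*

(ii) $\partial_{xx}\Psi\le CN^2s$;

(iii) *for every $p\notin E$ there is $v$ with $\|v\|\le1/N$ and $\mathcal R\Psi(p,v)<-N\|v\|\omega(\|v\|)$.*

*Proof.* Let $P$ be the $1$-periodic $C^{1,1}$ function with $P(0)=0$, $P''=3$ on $(-\frac18,\frac18)$ and $P''=-1$ on $(\frac18,\frac78)$. Then $|P|,|P'|\le1$. Put
$$c_\rho=100N\rho^\gamma/b_j\quad(\rho\in\mathcal W_j),\qquad U_j=\sum_{\rho\in\mathcal W_j}c_\rho P(\phi_\rho).$$
From $\delta_j/b_j\le\Gamma^{-2}$, $\rho^\gamma=\Gamma s_ja_\rho^2$ and $100N\le\Gamma$ we get
$$\partial_{xx}U_j\le300Ns_j\sigma_j/\Gamma,\qquad|\partial_xU_j|\le s_j\sum_{\rho\in\mathcal W_j}a_\rho\le2z_j^{\alpha-2\kappa^2}.\tag{15}$$

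Starting from $H_0=2N$, define
$$K_j=H_{j-1}+100N\frac{\omega(\ell_j)}{\ell_j},\qquad H_j=\frac{K_j\ell_j}{L_j-2m_j}+\frac{300Ns_j\sigma_j}\Gamma .$$
Let $V_j(x)$ be the $\ell_j$-periodic $C^{1,1}$ function with $V_j(0)=0$ and
$$V_j''=-K_j+\frac{K_j\ell_j}{L_j-2m_j}\mathbf 1_{I_j}.$$
It exists because the right side has mean zero, and it satisfies $|V_j'|\le K_j\ell_j$ and $|V_j|\le K_j\ell_j^2$. Put
$$\Psi_0(p)=N\|p-p_0\|^2,\qquad\Psi_j=\Psi_{j-1}+V_j+U_j,\qquad\Psi=\Psi_J .$$

By induction, $\partial_{xx}\Psi_j\le H_j$. Moreover,
$$\frac{H_j}{s_j}=\Big(\frac{H_{j-1}}{s_{j-1}}+100N\frac{\omega(\ell_j)}{\ell_js_{j-1}}\Big)\Big(1-\frac{2m_j}{L_j}\Big)^{-1}+\frac{300N\sigma_j}\Gamma .$$
The quotient $\omega(\ell_j)/(\ell_js_{j-1})$ is at most $N$ for $j=1$ and, by (7), at most $z_{j-1}^{\kappa^5}$ for $j\ge2$. By (8), $m_j/L_j\le z_j^{4\kappa}$. By (9), $\sum\sigma_j\le\Gamma$. It follows that
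$$H_j\le CN^2s_j,\qquad K_j\le CN^2s_{j-1}.\tag{16}$$
This proves (ii). It also gives $|V_1|\le C$. The suprema of the other $V_j$ and of all the $U_j$ have sum at most $1$ when $z_1$ is small. Thus (i) holds.

For (iii) there are two cases.

*Case 1: $x\notin I_j$ for some $j$.* The gaps of $I_j$ are longer than $\ell_j/2$. Choose $v=(\pm\ell_j/4,0)$ so that the segment from $x$ to $x+v_1$ stays in a gap. There $\partial_{xx}(\Psi_{j-1}+V_j)\le-100N\omega(\ell_j)/\ell_j$, whence
$$\mathcal R(\Psi_{j-1}+V_j)(p,v)\le-3N\ell_j\omega(\ell_j).$$
By (15), (16), (8) and (7), the derivative in $x$ of the rest of $\Psi$ is bounded in absolute value by
$$\sum_{i\ge j}\big(2z_i^{\alpha-2\kappa^2}+CN^2z_i^{\alpha-\kappa^4}\big)\le z_j^{\alpha/2}\le\omega(\ell_j).$$
So the rest contributes at most $\ell_j\omega(\ell_j)/2$ to $\mathcal R\Psi(p,v)$, and (iii) follows.

*Case 2: $\operatorname{dist}(\phi_\rho(p),\mathbb Z)>1/8$ for some $\rho$.* List $\bigcup_j\mathcal W_j$ in decreasing order. At each step of the list, $c_\rho/\rho$ decreases and $c_\rho/\rho^2$ increases by a factor of at least $100$. Within one $\mathcal W_j$ this follows from the spacing $100^{1/\beta}$. In passing from $\mathcal W_j$ to $\mathcal W_{j+1}$, the number $\rho$ is multiplied by at most $z_{j+1}^{1/4}$, while $1\le b_j/b_{j+1}\le\log^2(1/z_{j+1})$, so the claim holds there too.

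Choose $v=(0,\pm\rho/4)$ so that $\phi_\rho$ stays, along $[p,p+v]$, in an interval where $P''=-1$. The term $c_\rho P(\phi_\rho)$ contributes $-c_\rho/32$ to $\mathcal R\Psi(p,v)$. The other waves contribute at most
$$\frac{\rho^2}{10}\sum_{\rho'>\rho}\frac{c_{\rho'}}{\rho'^2}+\frac\rho2\sum_{\rho'<\rho}\frac{c_{\rho'}}{\rho'}\le\frac{c_\rho}{100}.$$
The function $\Psi_0$ contributes $N\rho^2/16\le c_\rho/1600$, and the $V_j$ contribute nothing. Hence, by (7),
$$\mathcal R\Psi(p,v)<-c_\rho/100\le-N\rho\,\omega(\rho).\qquad∎$$

*Proof of Theorem 4.1.* Carry out the construction successively for $N=2,3,\dots$, with $\eta=\eta_N$. Denote the resulting $h_J,\tilde w,s,d$ by $h^{(N)},w^{(N)},s^{(N)},d^{(N)}$. Choose $\eta_N\le1/(4N)$ so small that
$$\eta_N\le s^{(M)}d^{(M)},\qquad1/\eta_N\ge\sup\|\nabla^2w^{(M)}\|\qquad(2\le M<N).\tag{17}$$
Put $h=\sum N^{-2}h^{(N)}$ and $w=\sum N^{-2}w^{(N)}$. The first series converges locally uniformly and the second in $C^1$. The bound on $w$ and inequality (6) follow by summation.

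Suppose that $w=f_1-f_2$ on an open disc, with $f_1,f_2$ ω-convex. Take a closed disc inside it, with center $p_0$ and radius $R$. Let $N$ be large, and let $E,\Psi,s,d$ belong to this $N$. Let $p$ maximize $f_1+f_2-\Psi$ on the closed disc. By Lemma 4.4(i), $\|p-p_0\|\le R/2$ for all large $N$.

Choose $\xi_i\in\partial f_i(p)$ and put $e_i(v)=f_i(p+v)-f_i(p)-\langle\xi_i,v\rangle$. If $N$ is large, then for $\|v\|\le1/N$,
$$e_i(v)\ge-\tfrac N2\|v\|\omega(\|v\|),\qquad e_1(v)+e_2(v)\le\Psi(p+v)-\Psi(p)-\langle\xi_1+\xi_2,v\rangle .\tag{18}$$
Letting $v\to0$ gives first $\xi_1+\xi_2=\nabla\Psi(p)$, and then $e_i(v)=o(\|v\|)$. Thus $\mathcal Rw(p,v)=e_1(v)-e_2(v)$. By (18) and Lemma 4.4(iii), $p\in E$.

Take $v=(\pm\pi d,0)$. From (18), Lemma 4.4(ii) and (12) we obtain $|e_i(v)|\le CN^2sd^2$, and so
$$|\mathcal Rw(p,v)|\le CN^2sd^2 .$$
On the other hand, by (12) and (17), the terms of $w$ with index $M\ne N$ contribute at most $Csd^2$ in total to this remainder. Here we use the Hessian bound for $M<N$ and the gradient bound for $M>N$. By (14), one of the two signs gives
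$$|\mathcal Rw(p,v)|\ge(2N^3-C)sd^2 .$$
For large $N$ the two estimates contradict each other. ∎

## 5. APPLICATIONS TO COMPLETIONS AND SINGULAR SETS

In this section we finish the proof of Theorem 1.2. We keep the assumptions of Section 4. The functions $h,w$ of Theorem 4.1 are regarded as functions on any $\mathbb R^m$, $m\ge2$, depending on the first two coordinates. Put $A=(h,0,\dots,0)$. Then (6) yields
$$|\mathcal Rw(p,q-p)|\le\langle Aq-Ap,q-p\rangle+C\|q-p\|^\gamma\qquad(p,q\in\mathbb R^m).\tag{19}$$
By restriction to planes, $w$ is not a difference of ω-convex functions on any open ball.

**Proposition 5.1.** *For $n\ge2$, the restriction of $A$ to $B$ is continuous, bounded and γ-paramonotone, and has no ω-completion.*

*Proof.* The first three properties follow from the continuity of $h$ and from (19). Suppose that $Ap+Sp\in\partial f(p)$ on $B$, as in Definition 1.1. Adding (19) to the same inequality with $p,q$ interchanged, we find
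$$|\langle\nabla w(q)-\nabla w(p),q-p\rangle|\le2\langle Aq-Ap,q-p\rangle+2C\|q-p\|^\gamma .$$
Since $t^{\gamma-1}\le2\omega(t)$ for $t\le2$, both maps $\zeta_\pm=A+S\pm\frac12\nabla w$ are ω-monotone.

The functions $f_\pm=f\pm w/2$ are Lipschitz. By (1), wherever $t\mapsto f_\pm(p+tv)$ is differentiable, its derivative equals $\langle\zeta_\pm(p+tv),v\rangle$. Integrating over $[0,1]$ and using ω-monotonicity, we see that $f_\pm$ satisfies (1) with $\xi=\zeta_\pm(p)$. Thus $f_+$ and $f_-$ are ω-convex, which is impossible because $w=f_+-f_-$. ∎

In one more dimension, the graph of $w$ becomes the set where an operator is multivalued. Let $\operatorname{Sign}$ denote the subdifferential of the absolute value on $\mathbb R$.

**Proposition 5.2.** *Let $n\ge3$. For $(p,\zeta)\in B$, with $p\in\mathbb R^{n-1}$, put*
$$T(p,\zeta)=\{(2Ap-e\nabla w(p),\,e):\ e\in\operatorname{Sign}(\zeta-w(p))\}.$$
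*Then $T$ is bounded and γ-paramonotone, $D(T)=B$, and $T$ is multivalued exactly on the graph of $w$ in $B$. Every ω-convex function on $B$ is differentiable at some point of this graph.*

*Proof.* Take elements of $T(p,\zeta)$ and $T(q,\zeta')$ with parameters $e$ and $e'$. The scalar product of their difference with the difference of the base points equals
$$2\langle Aq-Ap,q-p\rangle-e\,\mathcal Rw(p,q-p)-e'\,\mathcal Rw(q,p-q)+(e'-e)\big[(\zeta'-w(q))-(\zeta-w(p))\big].$$
The last term is nonnegative, so by (19) the sum is at least $-2C\|q-p\|^\gamma$. The other assertions on $T$ are immediate.

Write $\hat p=(p,w(p))$, which lies in $B$ when $\|p\|<1/2$. Suppose that an ω-convex function $F$ is nondifferentiable at all these points. The sets $\{p:\operatorname{diam}\partial F(\hat p)\ge1/k\}$ are relatively closed. By Baire's theorem, there are an open ball $U$ and $\epsilon>0$ such that $\operatorname{diam}\partial F(\hat p)\ge\epsilon$ on $U$.

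Fix $p\in U$, and let $\Pi$ be the tangent space of the graph at $\hat p$. Choose $v\in\Pi\setminus\{0\}$ such that $\langle\cdot,v\rangle$ has a unique maximizer on the orthogonal projection of $\partial F(\hat p)$ onto $\Pi$. Almost every $v\in\Pi$ has this property. Take points $\hat p_k=\hat p+t_kv+o(t_k)$ of the graph, with $t_k\downarrow0$, and two elements of each $\partial F(\hat p_k)$ at distance at least $\epsilon$. Along a subsequence they converge to distinct $\xi,\xi'\in\partial F(\hat p)$.

Since $\partial F$ is ω-monotone, both $\xi$ and $\xi'$ maximize $\langle\cdot,v\rangle$ on $\partial F(\hat p)$. Hence $\xi-\xi'$ is a nonzero normal to $\Pi$, and its last coordinate is nonzero. So the last coordinates of the elements of $\partial F(\hat p)$ fill a nondegenerate interval, for every $p\in U$.

A second application of Baire's theorem gives rationals $\beta_1<\beta_2$ and an open ball $U'\subseteq U$ on which $\partial F(\hat p)$ always contains vectors $(\xi_1(p),\beta_1)$ and $(\xi_2(p),\beta_2)$. Put
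$$f_i(p)=F(\hat p)-\beta_iw(p).$$
Since $\|\hat q-\hat p\|\le2\|q-p\|$, inequality (1) for $F$ gives (1) for $f_i$, with $\xi=\xi_i(p)$ and a larger constant. Thus $f_1,f_2$ are ω-convex on $U'$. But $w=(f_1-f_2)/(\beta_2-\beta_1)$, a contradiction. ∎

*Proof of Theorem 1.2.* Corollary 3.2 gives (a)⇒(b)⇒(c). If (a) fails, Proposition 5.1 disproves (b) for $n\ge2$, and Proposition 5.2 disproves (c) for $n\ge3$. ∎

**Example 5.3.** Let $1<\gamma<2$ and $p\ge0$. Put $\omega(t)=t^{\gamma-1}\log^p(c/t)$ for $0<t\le2$ and $\omega(t)=\omega(2)$ for $t>2$, where $c$ is so large that $\omega$ is a modulus. Then (a) holds exactly when $p>1$. In particular, taking $p=0$, there is a bounded γ-paramonotone operator on the unit ball of $\mathbb R^3$ which is multivalued on a $C^1$ surface, although no γ-paraconvex function is nondifferentiable on all of that surface.

## 6. FINAL REMARKS AND COMMENTS

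The test does not extend to $\gamma=2$. In that case $T+CI$ is monotone for some $C$, and Proposition 2.1 gives a completion of every bounded $T$ on $B$ with $\omega(t)=t$, although the integral diverges. By Theorem 1.2, a completion with the original modulus can fail for every $\gamma\in(1,2)$ once $n\ge2$.

The proof of Corollary 3.2 gives more than (c). Under (a), a single ω-convex function $f$ satisfies $\dim\partial f(x)\ge\dim Tx$ for all $x\in D(T)$, where $\dim$ is the dimension of the affine hull. Covering theorems for the singular sets of semiconvex functions, in every codimension, therefore pass to γ-paramonotone operators.

Three questions are not settled here. The monotonicity of $\omega(t)/t^{\gamma-1}$ was used only for the necessity of (a), and we do not know whether it can be dropped. We have not characterized (c) for $n=2$. Finally, Theorem 3.1 gives a sufficient condition for a general pair of moduli, but we have proved a matching necessary condition only when $\omega_0(t)=t^{\gamma-1}$, $1<\gamma<2$.
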